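# Global Treatment Effects in Matching Markets without a Continuum Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators of the Global Treatment Effect (GTE) in school choice approximate the market by a continuum economy, which requires many seats per school. We show that consistent estimation under deferred acceptance does not need this approximation. We assume independent randomization with known probabilities bounded away from zero and one, reports that depend only on a student's own treatment, and outcomes that are bounded, known functions of her assignment. There is then an estimator of the finite-market GTE whose mean error, in every market, is at most a vanishing term plus the change in average outcomes that a vanishing fraction of list truncations and seat removals can cause. The number of schools, their capacities and priorities, and the lengths of the lists are unrestricted. For match rates the second term always vanishes, so the estimator is consistent uniformly over all markets. The general theorem provides neither a rate nor an efficient algorithm. When the average rank of students' assignments is bounded, we give a polynomial-time estimator with an explicit, iterated-logarithmic bound. No design chosen before reports are observed has worst-case error of smaller order than $1/\log n$.

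## 1 Introduction

An intervention that changes where some students apply also changes where other students are admitted. A comparison of treated and control students therefore does not recover the Global Treatment Effect (GTE), which compares treating everybody with treating nobody. Munro (2025) showed that a known allocation mechanism can overcome this problem with data from one market. The treated students reveal the distribution of treated reports, and the mechanism can be run on a re-weighted version of them.

That argument passes through a continuum economy. It holds the number of schools fixed, lets every capacity grow with the number of students, and assumes that demand is smooth near a unique vector of cutoffs. Many markets are far from this limit. Residency programs and daycare centers often have a handful of places, and a housing unit has one. Even the Chilean market studied by Munro has 1,426 constrained schools for 114,749 applicants. When a school has few seats, its assignment turns on a few particular applicants, and an experiment hides a constant fraction of their treated reports. Re-weighting then has a bias that does not shrink with market size.

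This paper asks whether the GTE can still be learned. Write $\omega(\delta)$ for the largest change in a market's average outcome that can result from a total of $\delta n$ list truncations and seat removals, where $n$ is the number of students. Theorem 1 gives an estimator for student-proposing deferred acceptance with

$$\mathbb E|\hat\tau_{\rm GTE}-\bar\tau_{\rm GTE}|\le \varepsilon_n+\omega_{\rm treated}(\varepsilon_n)+\omega_{\rm control}(\varepsilon_n),\qquad \varepsilon_n\to0 .$$

We require independent treatments with known probabilities bounded away from zero and one, no spillovers in reports, and a bounded, known outcome function. The sequence $\varepsilon_n$ is the same for all markets. Students need not be drawn from a population, schools may have one seat each, priorities may be arbitrary, and every student may rank every school. The terms in $\omega$ cannot be omitted, because in some markets one unobserved report changes nearly every assignment. For the match rate of any group of students, however, $\omega(\delta)\le3\delta$. That GTE is therefore consistently estimable with no condition on the market.

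The theorem does not follow from knowing the mechanism and bounding each student's influence. Suppose reports are elements of a very large finite field, and the statistic is the largest fraction of them that agree with one polynomial of degree below $0.6n$. Each report has influence at most $1/n$. Yet half of the reports cannot distinguish a random polynomial, where the statistic is 1, from random noise, where it is about 0.6. The proof must use the structure of stable matchings.

It does so in two steps. First, the result of any fixed number of rounds of deferred acceptance can be estimated by extrapolating from subsamples. Second, although the algorithm may need order $n$ rounds to place most students, it can be given a head start after which a fixed number of rounds nearly clears the market. The main difficulty is to narrow the possible head starts to a set small enough for the data to test.

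The general estimator solves a very large linear program, and our proof gives no rate for $\varepsilon_n$. When the average assigned rank is bounded, no head start is needed. We then obtain a polynomial-time estimator with $\varepsilon_n$ of order $\log\log\log n/\log\log n$. If turnout is also slightly uncertain, a version of it is consistent for every bounded outcome, with no condition on $\omega$. Slow rates are unavoidable: even for match rates, the worst-case error is at least of order $1/\log n$.

### 1.1 Related Work

Our estimand and our assumption on reports come from Munro (2025), who builds on the continuum model of Azevedo and Leshno (2016). That paper obtains $\sqrt n$ inference, allows unknown propensity scores, and covers other cutoff mechanisms. We give up these features in order to remove the restrictions on the market. Bright, Delarue and Lobel (2022) study experiments in matching markets through a fluid limit. Vijaykumar (2021) shows that the cutoffs of random serial dictatorship concentrate when the number of schools $J$ satisfies $J\log J\ll n$. Arnosti (2022) proposes an approximation for small capacities that takes the distribution of student types as given.

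The closest algorithmic work is Floréen, Kaski, Polishchuk and Suomela (2008). They truncate deferred acceptance to estimate the size of a stable matching. They assume bounded lists on both sides and an oracle that returns the list of any requested agent. An experiment offers no such oracle. We use their idea of truncation. Kapralov, Mitrović, Norouzi-Fard and Tardos (2020) approximate maximum matching size within a constant factor from sampled edges.

Extrapolation in the sampling rate goes back to Good and Toulmin (1956). See Orlitsky, Suresh and Wu (2016) for unseen species, Klusowski and Wu (2020) for sampled graphs, and Cortez, Eichhorn and Yu (2022) for treatment effects under a polynomial outcome model. Our treatment of long lists uses the bound of Karlin, Oveis Gharan and Weber (2018) on the number of stable matchings, a sampling argument in the style of Clarkson and Shor (1989), and the energy argument behind strong regularity lemmas (Alon, Fischer, Krivelevich and Szegedy, 2000; Tao, 2006). Its counting steps adapt the classical opposition of interests between two stable matchings (Roth and Sotomayor, 1990) to matchings of two different markets.

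## 2 Finite-Market Counterfactuals

### 2.1 The Global Treatment Effect

There are $n$ students and $J$ schools with known positive integer capacities $c_j$. School 0 has $n$ seats and represents being unassigned. A *market* $B$ specifies:

- a strict list of schools for each student, ending with school 0;
- a strict priority order over students at each school;
- an outcome $y_i(j)\in[0,1]$ for each student $i$ and school $j$.

In each round of deferred acceptance (DA), every student without a place applies to the next school on her list. Each school holds its highest-priority applicants up to capacity and rejects the others. If $\mu$ is the final assignment, the value of the market is $V(B)=n^{-1}\sum_i y_i(\mu(i))$.

Each student receives a treatment $W_i\in\{0,1\}$. Her report consists of her list and her priority scores, with ties broken by a known rule.

**Assumption 1.** *Experiment.*

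(i) Student $i$ has a fixed potential report and outcome function for each value of her own treatment. The econometrician observes the ones that correspond to $W_i$.

(ii) The $W_i$ are independent, with known probabilities $\Pr(W_i=1)\in[\kappa,1-\kappa]$, where $0<\kappa\le1/2$.

Part (i) covers outcomes that are known functions of the report, covariates and assigned school, such as the placement of a low-income student in a good school. Let $B(1)$ and $B(0)$ be the all-treated and all-control markets. The estimand is

$$\bar\tau_{\rm GTE}=V(B(1))-V(B(0)).$$

A *$\rho$-sample* of a market includes each student independently with probability $\rho$. It reveals the lists, outcome functions and relative priorities of its members. By discarding observations at random, the econometrician obtains a $\kappa$-sample of each $B(w)$.

### 2.2 Sensitivity of a Market

A student *truncates* her list if she keeps an initial segment of it, followed by school 0. Define

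$$\omega_B(\delta)=\max_{B'}|V(B')-V(B)|,$$

where $B'$ is obtained from $B$ by at most $\delta n$ operations, each of which truncates one list or removes one seat from a school $j\ge 1$. Outcome functions are held fixed.

**Example 1. Match Rates.** Let $y_i(j)=a_i\mathbf 1(j\neq0)$, where $a_i\in[0,1]$ may indicate membership in a group. One operation changes whether a student is assigned for at most three students (Appendix A.1). Hence $\omega_B(\delta)\le3\delta$ in every market.

**Example 2. Thick Markets.** Fix $J$, let capacities be proportional to $n$, and draw students i.i.d. with atomless scores in $[0,1]$. Suppose the continuum economy has unique market-clearing cutoffs. After $o(n)$ operations, the DA cutoffs still clear that economy approximately, so they converge to the same limit. Hence $\omega_B(\delta_n)\to0$ in probability whenever $\delta_n\to0$. Small sensitivity is thus a finite-market counterpart of the uniqueness assumption in Munro (2025).

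**Example 3. Failure of Re-weighting.** Let every school have one seat and every student list one school. Under treatment all students list different schools. Under control they list schools in pairs. The GTE on the match rate is $1/2$. Treat half of the students, give each observed student a divisible mass of 2, and run the mechanism on each arm. The estimate converges to $1/2-3/8=1/8$.

## 3 Estimation in an Arbitrary Market

**Theorem 1.** *For each $\kappa$ there is a sequence $\varepsilon_n\to0$ with the following property. For every $n$, $J$ and capacity vector there is an estimator such that, under Assumption 1 and for all markets $B(1)$ and $B(0)$,*

$$\mathbb E|\hat\tau_{\rm GTE}-\bar\tau_{\rm GTE}|\le\varepsilon_n+\omega_{B(1)}(\varepsilon_n)+\omega_{B(0)}(\varepsilon_n).$$

Example 1 gives an immediate consequence.

**Corollary 2.** *Under Assumption 1, the GTE on the match-rate outcomes of Example 1 can be estimated with mean error at most $7\varepsilon_n$, uniformly over all numbers of schools, capacities, lists and priorities.*

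The proof of Theorem 1 has three components, which we now describe.

### 3.1 Screened Markets

A *screen* of level $k$ is a panel $P$ of at most $n/k$ students, together with a school $m(i)$ on the list of each $i\in P$. The *floor* of school $j$ is the highest-priority panel member who prefers $j$ to $m(i)$, if there is one. A student *clears* $j$ if she outranks its floor or it has none.

In the *screened market*, panel members have empty lists. Every other student keeps only the first $k^2$ entries of her list that she clears. Run $k^3$ rounds of DA in this market. The *defect* of the screen is

$$\frac1n\Big(\#\{\text{students who hold no place}\}+\#\{\text{empty seats at schools with a floor}\}\Big).$$

A place at school 0 counts as a place. The *value* of the screen is the average outcome after these rounds, where a student with no place receives $y_i(0)$.

**Lemma 3.** *If a screen has defect at most $\delta$, its value is within $\omega_B(\delta)$ of $V(B)$.*

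The schools $m(i)$ need not be the panel's true assignments. A small defect certifies the screen however it was found.

### 3.2 Estimating a Fixed Number of Rounds

Let $V_T(B)$ be the average outcome after $T$ rounds of DA. In the next result, lists need not end with school 0, and each student may have any outcome in $[0,1]$ for holding no place.

**Proposition 4.** *Let $\rho,\varepsilon\in(0,1/2]$ and $T\ge2$. There is an estimator $\hat V_T$, computed from a $\rho$-sample, such that in every market*

$$\Pr\big(|\hat V_T-V_T(B)|>\varepsilon\big)\le2e^{-n/\Gamma},\qquad \log\Gamma\le C_\rho\,(T/\varepsilon)^{CT}.$$

*Here $C$ is an absolute constant and $C_\rho$ depends only on $\rho$.*

The estimator splits each school's applicants into small random groups. It runs the resulting version of DA on nested subsamples, keeping the full capacities, and takes a signed linear combination of the results.

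### 3.3 Finding a Screen

Proposition 4 lets us estimate the defects and values of $e^{o(n)}$ screens of a fixed level at once. A good screen exists: take a random panel with its true assignments. But our description of that screen takes order $(n/k)\log k$ bits, which is far more than $n/\Gamma$. Increasing $k$ only widens the gap. The next result closes it.

**Proposition 5.** *Fix $\rho\in(0,1)$ and $\delta>0$. For each $n$ in an infinite set, fix capacities and draw a market from a known prior with finite support. There are an integer $k$ and a randomized rule that, given a $\rho$-sample, lists screens of level $k$ with panels in the sample, such that along a subsequence:*

*(i) the list has $e^{o(n)}$ entries;*

*(ii) the expectation of the smallest defect on the list is at most $\delta$.*

The rule draws a second market from the posterior and takes the true assignments of a panel in that market. Students in the real market then fall into two classes. Those in the first have assignments that the posterior can predict, and the screen retains those assignments. Those in the second have unpredictable assignments, which the screen typically excludes. We show that almost all students in the second class can be rematched among their own seats, within the screen and without disturbing the first class. Since the prior is arbitrary, the minimax theorem then yields one estimator for all markets.

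## 4 Rates of Convergence

Let $\ell_w$ be the average position of students' assigned schools on their own lists in $B(w)$. It is at most one plus the average number of schools listed, not counting school 0. Let $T_n=\lfloor c\log\log n/\log\log\log n\rfloor$ for a sufficiently small absolute constant $c>0$.

**Theorem 6.** *Under Assumption 1, for $n\ge n_0(\kappa)$, there is a polynomial-time estimator such that, for all markets,*

$$\mathbb E|\hat\tau_{\rm GTE}-\bar\tau_{\rm GTE}|\le\frac3{T_n}+\omega_{B(1)}\Big(\frac{\ell_1}{T_n}\Big)+\omega_{B(0)}\Big(\frac{\ell_0}{T_n}\Big).$$

A policymaker rarely knows exactly how many students will take part after a policy is adopted. Fix $\beta\in(0,1]$, draw a turnout rate uniformly from $[1-\beta,1]$, and let students participate independently at that rate. Nonparticipants have outcome zero. Let $\tau^\beta_{\rm GTE}$ be the expected GTE. For this estimand no sensitivity term is needed.

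**Proposition 7.** *Under Assumption 1, for $n\ge n_0(\kappa)$, there is an estimator such that, for all markets,*

$$\mathbb E|\hat\tau^\beta_{\rm GTE}-\tau^\beta_{\rm GTE}|\le\frac3{T_n}+\frac{2(\ell_1+\ell_0)}{\sqrt{\beta T_n}}.$$

The last result shows that polynomial rates are impossible and that Theorem 1 needs a sensitivity term.

**Proposition 8.** *Let the treatment vector have any distribution that does not depend on the potential reports. Consider markets with unit capacities, a common priority order and at most two listed schools per student. For large $n$, every estimator of $\bar\tau_{\rm GTE}$ has worst-case mean error*

*(i) at least $c'/\log n$ when the outcome is being assigned, for an absolute constant $c'>0$;*

*(ii) at least $1/5$ when the outcome is assignment to one's first choice.*

## 5 Discussion

Under deferred acceptance, one randomized experiment can consistently estimate the GTE in any sequence of markets whose outcomes are insensitive to small perturbations. Thickness improves precision, but it is not needed for consistency.

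These results establish what can be learned, and the error bounds are too large to use at realistic sample sizes. The minimax rate for match rates remains open. With bounded average rank it lies between the orders $1/\log n$ and $\log\log\log n/\log\log n$, and without that restriction we have no explicit upper bound. Unknown propensity scores and strategic reports are also outside our analysis.

# Appendix

## A Proofs of Main Results

### A.1 Notation and Standard Facts

In the *seat market*, each school is replaced by its seats. These inherit its priorities and appear consecutively, in a fixed order, on every list. School 0 ranks students by index. Stable matchings of the seat market correspond to those of the original market. An *agent* is a student or a seat. We use the following facts (Roth and Sotomayor, 1990, Chapters 2 and 5).

**(F1)** DA yields the student-optimal stable matching, whatever the order of applications. All stable matchings match the same agents.

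**(F2)** Adding a student makes every other student weakly worse off under DA. Adding any one agent changes the matched status of at most one original agent, and of none if the new agent is unmatched. The latter claims follow from (F1) by letting the new agent's side propose, with that agent last.

**(F3)** The number of rejections in a round is at most the number of new applications in that round. So if DA makes $N$ applications in all, at most $N/T$ students are rejected in round $T$.

A truncation deletes a student and adds her back with a shorter list. Thus (F2) gives the bound in Example 1.

### A.2 Proof of Lemma 3

Let $\nu$ be the assignment at the end of the screened run. Form $B'$ by three changes:

- each panel member truncates just above $m(i)$;
- every other student without a place truncates just after her last application;
- schools with a floor lose their empty seats.

This takes at most $\delta n$ operations. We show that $\nu$, with placeless students sent to school 0, is the DA outcome of $B'$.

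Suppose $i$ prefers $j$ to $\nu(i)$ in $B'$. Then either $j$ rejected her or she does not clear $j$. In both cases $j$ is full in $B'$ with students who outrank her. So $\nu$ is stable in $B'$.

Let $\mu'$ be the DA outcome of $B'$. By (F1), students unassigned in $\nu$ are unassigned in $\mu'$, and this includes the panel. Stability then forces every student to clear her school in $\mu'$. A student who holds a place in $\nu$ weakly prefers $\mu'(i)$ to $\nu(i)$, so $\mu'(i)$ is on her screened list.

Consider the first round of the screened run in which some $i$ is rejected by $j=\mu'(i)$. School $j$ then holds a student $i'$ who outranks $i$ and has $\mu'(i')\ne j$. This student prefers $j$ to $\mu'(i')$ in $B'$. Indeed, either she is unassigned in $\mu'$, or $\mu'(i')$ is on her screened list and has not yet rejected her. Then $(i',j)$ blocks $\mu'$, a contradiction. So there is no such round, and $\nu=\mu'$. ∎

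The argument applies to any number of rounds and any length of the screened lists.

### A.3 Proof of Proposition 4

An *application* is a student together with one of the first $T$ entries of her list. For a set $X$ of applications, let $R(X)$ contain those members, at any school $j$, that are outranked there by at least $c_j$ members of $X$. Adding one element to $X$ adds at most one element to $R(X)$ and removes none. DA starts from the set $X_1$ of first applications. The set $X_{t+1}$ consists of $X_1$ and the successors of the applications in $R(X_t)$.

**A grouped algorithm.** Put $\eta=1/\lceil66T^2/\varepsilon\rceil$, $K=\eta^{-3}$, $M=\eta^{-4}$ and $m_j=\lceil c_j/K\rceil$. In each round, give every application to $j$ a fresh uniform label in $\{1,\dots,m_j\}$. For a set $S$ of students, a *cell* consists of all their applications with a given school and label. Replace $R(X)$ by the set $\tilde R(X)$ of members of $X$ that are outranked within their cell by

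(a) at least $c_j/m_j$ members of $X$, or

(b) at least $M$ applications, whether or not in $X$.

This produces sets $\tilde X_t$. Give each student in $S$ the outcome of her first application in $\tilde X_T\setminus\tilde R(\tilde X_T)$, or her outcome for no place if there is none. Let $G(S)$ be the sum of these outcomes divided by $n$.

**Approximation error.** Fix $X$. Rule (a) agrees with $R$ when $c_j\le K$. Suppose $c_j>K$, and take an application outranked by $r$ members of $X$. If $|r-c_j|\ge\eta c_j$, Chebyshev's inequality shows that (a) misclassifies it with probability at most $rm_j/(r-c_j)^2\le4\eta$. There are at most $3\eta c_j$ other applications in $X$ at $j$, and they exist only if $X$ has at least $c_j/2$ members there.

Rule (b) rejects at most $K$ further applications in a cell, and only in cells of size above $M$. There are at most $Tn$ applications, so

$$\mathbb E|\tilde R(X)\,\triangle\,R(X)|\le(4+6+1)\eta Tn .$$

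The labels of round $t$ are independent of $\tilde X_t$, and $R$ does not increase symmetric differences. The errors therefore add over rounds, which gives

$$|\mathbb E\,G([n])-V_T(B)|\le22\eta T^2\le\varepsilon/3 .$$

**Influence of one student.** For fixed $S$ and labels, $\tilde R$ does not increase symmetric differences either. Adding a student to $S$ makes (b) newly apply to at most $T$ existing applications in each round. So the difference between the two versions of $\tilde X_t$ starts at no more than 1 and grows by at most $T+1$ per round. It follows that $G$ changes by at most $4T^2/n$.

**Dependence on the sampling rate.** Give the students independent uniform variables $\xi_i\in[0,1]$. Put $S_s=\{i:\xi_i\le s\}$ and $g(s)=\mathbb E\,G(S_s)$.

Fix the labels. We can compute a student's contribution to $G(S)$ by asking questions of the form "is $i'\in S$?", none of them twice. To decide whether an application is rejected in round $t$, first check whether it lies in $\tilde X_t$. Then scan the higher-priority applications with the same school and label until $M$ are found whose students are in $S$. If fewer are found, check for each whether it lies in $\tilde X_t$. Each check is a question about one rejection in round $t-1$.

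The number of affirmative answers thus obeys $Q_t\le M+MQ_{t-1}$, with $Q_0=0$. In total there are at most $Q=3T(2M)^T$. The number of negative answers may be arbitrarily large.

Hence $g(s)$ is an average of sums $\sum y\,s^a(1-s)^b$ over the leaves of decision trees, with $y\in[0,1]$ and $a\le Q$. Put $r=1-\rho/4$. In each tree, $\sum(1-r)^ar^b=1$. So for complex $z$ with $|1-z|\le r$,

$$|g(z)|\le\big(2/(1-r)\big)^Q=(8/\rho)^Q .$$

**Extrapolation.** For $l=1,\dots,m$, put $s_l=\rho/2+\rho l/(2m)$ and $u_l=(1-s_l)/r$. Then $0<u_l\le\theta$, where $\theta=(1-\rho/2)/r<1$. Define

$$\phi(u)=\prod_{l=1}^m\frac{u-u_l}{1-u_lu},\qquad a_l=-\frac{\phi(0)}{u_l\,\phi'(u_l)} .$$

On the unit circle $|\phi|=1$. Integrating $g(1-ru)\phi(0)/(u\phi(u))$ around it and taking residues gives

$$\Big|g(1)-\sum_la_lg(s_l)\Big|\le\theta^m(8/\rho)^Q .$$

This is at most $\varepsilon/3$ for some $m\le C_\rho Q$. Also $|\phi'(u_l)|\ge(\rho/2m)^{m-1}(l-1)!\,(m-l)!$, so $A=\sum_l|a_l|\le(4e/\rho)^m$.

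Identify the sample with $S_\rho$ and set $\hat V_T=\sum_la_lG(S_{s_l})$. Its bias is at most $2\varepsilon/3$. Changing one student's $\xi_i$ and labels changes it by at most $8T^2A/n$. McDiarmid's inequality gives the claim with $\Gamma=288T^4A^2/\varepsilon^2$. ∎

### A.4 Proof of Proposition 5

We work in the seat market until Step 6. Let $\mu$ be the DA matching, which matches every student. Let $O$ be the sample and $\mathcal O$ its data. An *edge* joins a student to a seat on her list. It is *sampled* if the student is in $O$.

Limits in $n$ are taken along a fixed nonprincipal ultrafilter. For quantities that depend on $n$ and $k$, write $a\approx b$ if $\lim_k\lim_n|\mathbb Ea-\mathbb Eb|=0$, and write $\lesssim$ for the one-sided version. A random set $A$ is *small* if $|A|/n\approx0$.

#### Cuts and windows

A *cut* of an agent is a position in its ranking. A student's cut lies just after an entry of her list. A seat's cut lies just above some student, its floor, or at the bottom if it has no floor. The edges and cuts of an agent are linearly ordered by $\succ$, from better to worse. An edge $e$ *passes* the cut $t$ if $e\succ t$.

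Given floors and a level $k$, place each student's cut just after the $k^2$-th seat whose cut she passes, or at the end of her list if there are fewer. The *window* consists of these cuts, and we identify it with the set of edges that pass at both ends. It has at most $k^2$ edges per student.

A partial matching $m$ of a set $P$ of students *generates* floors: the floor of a seat is the highest-priority member of $P$ who prefers it to her assignment. Call $m$ *admissible* if it is stable in the market formed by $P$ and the seats $m(P)$, and at most $2n$ seats are weakly preferred by some member of $P$ to her assignment. Restrictions of an admissible matching are admissible.

**Lemma 9.** *(a) There are constants $\gamma_k\downarrow0$ such that, for any $n$ students with given lists and priorities, at most $e^{\gamma_kn}$ pairs $(P,m)$ have $|P|\le n/k$ and $m$ admissible.*

*(b) Let $m$ be admissible on a set $O'$ of students. Generate floors from $\lfloor n/k\rfloor$ independent uniform draws from $O'$. In expectation, at most $2n/k$ members of $O'$ pass the cuts of $k^2$ or more seats that they prefer to their assignment.*

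*Proof.* (a) Fix $P$ and put $s=\lfloor n/k\rfloor$. Run DA on $P$ and $m(P)$. At the first visit to any seat on a list, record a bit that says whether the seat belongs to $m(P)$. By (F1), the run visits at most $2n$ seats and fills all of $m(P)$. So $m(P)$ is determined by a string of $2n$ bits with at most $s$ ones.

Karlin, Oveis Gharan and Weber (2018) prove that a marriage market with $s$ agents on each side and complete strict lists has at most $C^s$ stable matchings, for an absolute $C$. The bound applies here after we discard the students unmatched in every stable matching and complete the lists at the bottom. The total count is at most $\binom n{\le s}\binom{2n}{\le s}C^s=e^{O(n\log k/k)}$ for $k\ge2$.

(b) Order the students who prefer a given seat to their assignment by priority. The $r$-th passes its cut with probability $(1-r/|O'|)^s$. These probabilities sum to at most $n/(s+1)\le k$. Sum over at most $2n$ seats and divide by $k^2$. ∎

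Let $H_k$ be the level-$k$ window obtained as in (b) from $\mu$ and $O$, and let $t_k(v)$ be its cuts. By stability and Lemma 9(b):

**(1)** Every edge of $\mu$ passes its seat's cut. The sampled edges of $\mu$ outside $H_k$ form a small set.

Suppose a fixed rule specifies a set $A$ of students from the market and at most four windows of level at least $k$. Each window is generated by an admissible matching, possibly for lists restricted to another of the windows and combined with its floors. Given the market, there are at most $e^{4\gamma_kn}$ such sets. Hoeffding's inequality and a union bound give

$$\sup_A\Big|\frac{|A\cap O|}{\rho n}-\frac{|A|}n\Big|\approx0. \tag{2}$$

#### Messages and replicas

A *message of size $\gamma$* is any random variable that takes at most $e^{\gamma n}$ values for each value of $\mathcal O$. It may depend on the market and on further randomness. It is *negligible* if its size tends to zero with $n$. By Lemma 9(a), $H_k$ is a message of size $\gamma_k$.

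**Lemma 10.** *Take a negligible message $\sigma'$ and countably many random vectors $Z$, each with $\|Z\|^2=O(n)$. There is a negligible message $\sigma$ that includes $\sigma'$ such that, for each $Z$,*

$$\lim_{\gamma\to0}\lim_n\ \sup_{M\text{ of size }\gamma}\ \frac1n\,\mathbb E\big\|\mathbb E[Z\mid\mathcal O,\sigma,M]-\mathbb E[Z\mid\mathcal O,\sigma]\big\|^2=0 .$$

*Proof.* Put $q_Z(\gamma)=\lim_n\sup_Mn^{-1}\mathbb E\|\mathbb E[Z\mid\mathcal O,\sigma',M]\|^2$. This is bounded and nondecreasing in $\gamma$. For each of the first $r$ vectors, choose a message of size $r^{-2}$ that is within $1/r$ of the supremum. Let $\sigma$ consist of $\sigma'$ and these messages, with $r=r_n\to\infty$ slowly enough that

$$\lim_nn^{-1}\mathbb E\|\mathbb E[Z\mid\mathcal O,\sigma]\|^2\ge q_Z(0+)$$

for every $Z$. Then $\sigma$ is negligible. By Pythagoras' theorem, the inner limit in the lemma is at most $q_Z(2\gamma)-q_Z(0+)$. ∎

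We say that the information $\mathcal F=(\mathcal O,\sigma)$ *saturates* these vectors. Adding a negligible message preserves saturation and changes $\mathbb E[Z\mid\mathcal F]$ by $o(n)$ in expected squared norm.

Suppose $\|f\|^2\le Dn$, and $f$ is determined by $\mathcal F$, a message $M$ of size $\gamma$, and variables independent of $Z$ given $(\mathcal F,M)$. The Cauchy–Schwarz inequality gives

$$\lim_n\frac1n\big|\mathbb E\langle f,\,Z-\mathbb E[Z\mid\mathcal F]\rangle\big|\le\sqrt D\,\alpha_Z(\gamma),\qquad \alpha_Z(\gamma)\to0\ \text{ as }\gamma\to0. \tag{3}$$

*Replicas*, marked by superscripts 0 and 1, are copies of the market and its windows that are i.i.d. given $\mathcal F$. They share the sampled students. Floors are sampled students, so a window of either replica also defines a window in the other.

#### Step 1: Unpredictable assignments

Let $\mathcal F_0$ saturate the indicator vectors of the sampled edges of $\mu$ and of each $H_k$. Put $x_e=\Pr(e\in\mu\mid\mathcal F_0)$ for sampled edges $e$. Choose $\zeta_n\to0$ slowly enough that

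$$\lim_{\zeta\to0}\lim_n\frac1n\,\mathbb E\sum_ex_e\mathbf 1(\zeta_n\le x_e<\zeta)=0 .$$

This is possible because $\sum_e x_e\le n$. Call $e$ *light* if $x_e<\zeta_n$, and *heavy* otherwise.

Take replicas given $\mathcal F_0$, or given any negligible enlargement of it. By (3), a set with at most $D$ edges per student, determined as $f$ is there, contains in expectation at most $(\sqrt D\,\alpha(\gamma)+o(1))n$ light edges of $\mu$. Since $H^1_k$ is conditionally independent of $\mu^0$, the light edges of $\mu^0$ inside $H^1_k$ form a small set.

The heavy edges of $\mu^0$ outside $H^1_k$ also form a small set. To see this, fix $\zeta$ and let $f$ indicate the edges outside $H_k^1$ with $x_e\ge\zeta$. There are at most $n/\zeta$ of them. By (3), applied to each replica, and then (1),

$$n^{-1}\langle f,\mathbf 1_{\mu^0}\rangle\approx n^{-1}\langle f,\mathbf 1_{\mu^1}\rangle\approx0 .$$

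Now let $\zeta\to0$.

Let $H^*$ be the window of an independent replica given $\mathcal F_0$, at a level $k_n\to\infty$. It is a negligible message. Define

$$U=\{i\in[n]:(i,\mu(i))\notin H^*\}.$$

If $k_n$ grows slowly enough, $U\cap O$ differs from the set of sampled students with light $\mu$-edges by $o(n)$ students in expectation. Call the agents in $U\cup\mu(U)$ *loose*. Call all others, including empty seats, *settled*.

Let $\Lambda=(U\cap O)\cup\mu(U)$. Give each sampled student weight $w_v=1/(\rho n)$ and each seat weight $w_v=1/n$. Write $w(\cdot)$ for total weight and $u=\mathbb E|U|/n$. By (2), $w(\Lambda)\approx2u$.

For each $k$ and rational $\eta>0$, let $N_{k,\eta}$ be the set of sampled edges with $\Pr(e\in H_k\mid\mathcal F_0)\ge\eta$. It has at most $k^2n/\eta$ members. Given such a set $N$ and $v\in\Lambda$, let $z_v$ be the best edge of $N$ that $v$ ranks strictly below its $\mu$-edge, if there is one.

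Enlarge $(\mathcal F_0,H^*)$ by a negligible message to information $\mathcal F$ that saturates the indicator vectors of

- the set $\Lambda$;
- the set of filled seats;
- the set of pairs $(v,z_v)$, for each $N$.

From now on replicas are taken given $\mathcal F$. Put $\lambda_v=\Pr(v\in\Lambda\mid\mathcal F)$. We record three facts.

**(4)** A set with at most $D$ edges per student, determined as in (3), contains in expectation at most $(\sqrt D\,\alpha(\gamma)+o(1))n$ of the $\mu$-edges of $U\cap O$.

**(5)** $U^0$ differs by a small set from $\{i:(i,\mu^0(i))\notin H^1_k\}$.

**(6)** The seats that have a floor in $H^1_k$ and are empty under $\mu^0$ form a small set.

We proved (4) above. We proved (5) for sampled students, and (2) extends it to all students. For (6), every seat with a floor in $H^1_k$ is filled under $\mu^1$. Apply (3) to the indicator of these seats, once for each replica.

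#### Step 2: The cut of a loose agent is close to its assignment

We claim that

$$R_k=\{v\in\Lambda^0:\ \mu^0(v)\succ t^1_k(v)\succeq t^0_k(v)\}\quad\text{is small.} \tag{7}$$

Among sampled students and seats, let $X=\{v:t^1_k(v)\succ t^0_k(v)\}$, and let $X'$ be the same set with the replicas exchanged. Each has at most $2n$ members, since at most $n$ seats have a floor. Let $A$ contain the $v\in\Lambda^0$ whose $\mu^0$-edge fails $t^1_k(v)$.

By (5), the $\mu^0$-edge of almost every loose student fails at one of its ends. So $w(A)\gtrsim u$ by (2). By (1), $A\setminus X$ is small. By (3) and symmetry,

$$w(X'\cap\Lambda^0)\approx w(X\cap\Lambda^1)\approx w(X\cap\Lambda^0)\gtrsim u .$$

The sets $A$ and $X'\cap\Lambda^0$ have small intersection, and $w(\Lambda^0)\approx2u$. Since $R_k=\Lambda^0\setminus(A\cup X')$, this proves (7).

#### Step 3: Predictable edges below a loose assignment fail the cut

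Define $z_v$ in replica 0. We claim that

$$\{v\in\Lambda^0:\ z_v\succ t^1_k(v)\}\quad\text{is small, uniformly in the choice of }N. \tag{8}$$

First fix $N$ and consider a level $k'$. Put $b_{vz}=\Pr(v\in\Lambda,\,z_v=z\mid\mathcal F)$ and $F_{vz}=\Pr(z\succ t_{k'}(v)\mid\mathcal F)$. An agent with $z_v\succ t^1_{k'}(v)\succeq t^0_{k'}(v)$ belongs to $R_{k'}$. By (3) and (7), as $k'\to\infty$,

$$\sum_{v,z}w_vb_{vz}\Pr\big(z\succ t^1_{k'}(v)\succeq t^0_{k'}(v)\mid\mathcal F\big)\approx0 .$$

By symmetry the probability is at least $F_{vz}^2/2$. Since $\sum w_vb_{vz}$ is bounded, Cauchy–Schwarz gives $\sum w_vb_{vz}F_{vz}\approx0$. This proves (8) at level $k'$, at a speed that may depend on $N$.

To remove that dependence, take $k'\ge k$ and set

$$\pi_v=\max_z\Pr\big(t_{k'}(v)\succ z\succ t_k(v)\mid\mathcal F\big),$$

where $z$ ranges over sampled edges at $v$. Let $Y=\{v:t^0_{k'}(v)\succ t^1_k(v)\succeq t^0_k(v)\}$. By symmetry again, $\Pr(v\in Y\mid\mathcal F)\ge\pi_v^2/2$. By (1), $Y\cap\Lambda^0$ lies in $R_k$ up to a small set. So (3) gives $\sum_vw_v\lambda_v\pi_v^2\approx0$, and hence $\sum_vw_v\lambda_v\pi_v\approx0$, uniformly in $k'\ge k$.

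The expected weight of the set in (8) at level $k$ exceeds its expected weight at level $k'$ by at most $\mathbb E\sum_vw_v\lambda_v\pi_v$. This does not involve $N$. Letting $k'\to\infty$ proves (8).

#### Step 4: Separating loose and settled agents

From here on, loose and settled refer to replica 0. Let $E$ be the set of edges of $H^1_k$ that join a loose agent to a settled agent who prefers the edge to its $\mu^0$-assignment. We claim that a maximum matching in $E$ is small.

Say that a settled seat or settled sampled student is *cut off* if its $\mu^0$-edge fails its cut in $H^1_k$, or if it is an empty seat with a floor. By (5) and (6), these agents form a small set. If a settled agent is not cut off, every edge it prefers to its assignment passes its cut.

Fix $\eta>0$. We cover the sampled edges of $E$ in two stages. First take each settled agent whose probability of being cut off, given $\mathcal F$ and replica 0, exceeds $\eta$. By Markov's inequality this set is small. Next, for $v\in\Lambda^0$, let $e_v$ be its best sampled edge to a remaining settled agent who prefers that edge to its assignment. Take $v$ if $e_v\succ t^1_k(v)$. Together these agents cover the sampled edges of $E$.

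The edge $e_v$ is determined by $\mathcal F$ and replica 0. By stability, $v$ ranks it below its $\mu^0$-edge. Agents whose conditional probability of being taken is below $3\eta$ contribute expected weight at most $3\eta\,\mathbb Ew(\Lambda)$.

For any other $v$, the edge $e=e_v$ satisfies $\Pr(e\in H_k\mid\mathcal F)\ge2\eta$. Since $\mathcal F_0$ saturates $H_k$, all but $o(n)$ such edges lie in $N_{k,\eta}$, in expectation. If $e_v\in N_{k,\eta}$ and $v$ is taken, then $z_v\succeq e_v\succ t^1_k(v)$. By (8), these agents form a small set.

Since $\eta$ is arbitrary, a maximum matching among the sampled edges of $E$ is small. Apply (2) to the students of a maximum matching of $E$, chosen by a fixed rule. The claim follows.

Delete the following agents, which form a small set:

- the endpoints of this maximum matching;
- the settled students whose $\mu^0$-edge is outside $H^1_k$;
- the $\mu^0$-partners of all these agents.

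Define a matching $\nu$ on the remaining agents. Settled agents keep their $\mu^0$-assignments. Loose students are matched to loose seats by DA, with lists restricted to $H^1_k$. No edge of $E$ remains, so $\nu$ is stable in the remaining market with lists restricted to $H^1_k$.

#### Step 5: Almost all loose students are matched by $\nu$

Fix a second level $h\le k$. In this step, $\approx$, $\lesssim$ and "small" refer to letting $n$, then $k$, then $h$ tend to infinity.

For lists restricted to $H^1_k$, the matching $\nu$ is admissible on the remaining sampled students. Indeed, any seat that such a student weakly prefers to her assignment is filled under $\mu^0$ or is an endpoint of the deleted matching. Generate floors from $\nu$ as in Lemma 9(b), at level $h$. At each seat take the higher of this floor and the floor in $H^1_k$. Let $H^\nu$ be the resulting level-$h$ window, with cuts $t^\nu$. Among sampled students and seats, define

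$$X=\{v:\ t^\nu(v)\succ t^1_k(v)\ \text{ and }\ t^\nu(v)\succ t^1_h(v)\}.$$

We bound $w(X\cap\Lambda^0)$ from both sides.

*Lower bound.* Given $\mathcal F$, the window $H^\nu$ depends on replica 1 only through $H^1_k$, a message of size $\gamma_k$. It has at most $h^2$ edges per student. By (4) and (1), all but a small set of the $\mu^1$-edges of $U^1\cap O$ lie outside $H^\nu$ and inside both $H^1_k$ and $H^1_h$. Each such edge has an endpoint in $X$. By (2), $w(X\cap\Lambda^1)\gtrsim u$.

The set $X$ has at most $3n$ members and is determined by a message of size $\gamma_k+2\gamma_h$. So (3), applied to each replica, gives

$$w(X\cap\Lambda^0)\approx w(X\cap\Lambda^1)\gtrsim u. \tag{9}$$

*Upper bound.* The floor of a remaining seat in $X$ is a drawn student who prefers that seat to her $\nu$-assignment. By stability the seat is matched, and its $\nu$-edge passes $t^\nu$.

A remaining student in $X$ has $h^2$ edges in $H^\nu$, all of which lie in $H^1_k$. By Lemma 9(b), she too has a $\nu$-edge that passes $t^\nu$, with a small set of exceptions.

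Apart from these exceptions, an edge of $\nu$ with both endpoints in $X$ lies in $H^1_h$. Let $\nu_U$ be the set of $\nu$-edges of loose students, and $\nu_{U,O}$ its sampled part. Counting endpoints in $X$ and using (2),

$$w(X\cap\Lambda^0)\lesssim\frac{|\nu_U|}n+\frac{|\nu_{U,O}\cap H^1_h|}{\rho n}. \tag{10}$$

It remains to bound the last term. Given $\mathcal F$, the matching $\nu$ also depends on replica 1 only through $H^1_k$. By (3), for each $\eta>0$,

$$\frac1n|\nu_{U,O}\cap H^1_h|\approx\frac1n\sum_{e\in\nu_{U,O}}\Pr(e\in H_h\mid\mathcal F_0)\le\eta+\frac1n|\nu_{U,O}\cap N_{h,\eta}| .$$

An edge $e\in\nu_{U,O}\cap N_{h,\eta}$ lies in $H^1_k$ and joins two loose agents. By (5), those that also belong to $\mu^0$ form a small set. For any other, stability of $\mu^0$ implies that some endpoint $v$ ranks $e$ strictly below its $\mu^0$-edge. Then $z_v\succeq e\succ t^1_k(v)$, so these edges form a small set by (8).

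Thus the last term of (10) vanishes. Combining (9) and (10) gives $|\nu_U|/n\gtrsim u$. Neither side depends on $h$, so the students unmatched by $\nu$ form a small set as $k\to\infty$.

#### Step 6: Constructing the list

The matching $\nu$ uses only seats that are filled under $\mu^0$. By Step 5 it fills all but a small set of them. By (6), the seats that have a floor in $H^1_k$ and are not filled by $\nu$ form a small set. Delete these seats and the unmatched students. Then $\nu$ is stable among the remaining agents with their full lists, because any seat whose cut a student fails is held by someone who passes it.

Form a screen from the students drawn to generate $H^1_k$ and their schools under $\mu^1$. The floor of a school is the floor of its last seat, and its other seats have weakly higher floors. A student therefore clears a school exactly when she passes the cut of one of its seats. So $\nu$ assigns each remaining student to one of the first $k^2$ schools she clears. It also fills every remaining seat of each school with a floor.

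Delete also the panel members and their $\nu$-seats. What remains of $\nu$ is stable in the screened market, less a small set of agents. It leaves no student without a place and no empty seat at a school with a floor.

By (F1) and (F2), restoring a deleted agent adds at most one such student or seat to the completed DA outcome. By (F3), stopping after $k^3$ rounds leaves at most $n/k$ students with applications still to make. This adds at most $2n/k$ more. The expected defect of the screen therefore tends to zero as $k\to\infty$. Fix $k$ so that its limit in $n$ is below $\delta$.

Finally, $\mathcal F=(\mathcal O,\sigma)$ for a negligible message $\sigma$. For each of the $e^{o(n)}$ possible values of $\sigma$, draw a panel and its assignments from their conditional distribution given $\mathcal O$ and that value. This requires only the data and the prior. The draw for the true value of $\sigma$ has the same joint law with the market as the screen just analyzed. Passing from the ultrafilter to a subsequence completes the proof. ∎

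### A.5 Proof of Theorem 1

It suffices to estimate $V(B)$ from a $\kappa$-sample. Round outcomes to multiples of $1/n$, which changes $V$ and $\omega$ by at most $2/n$. For given $n$ and capacities there are then finitely many markets and datasets. Let $r_n(\varepsilon)$ be the supremum, over $J$ and capacities, of the minimax risk for the loss

$$\big(|\hat V-V(B)|-\omega_B(\varepsilon)\big)_+,\qquad \hat V\in[0,1].$$

We show that $r_n(\varepsilon)\le\varepsilon$ for all large $n$, for each $\varepsilon\in(0,1)$. If not, the minimax theorem gives, for infinitely many $n$, capacities and a prior with Bayes risk above $\varepsilon$.

From a $\kappa$-sample we can simulate two independent $\rho$-samples with $\rho=\kappa/2$, since their union has rate below $\kappa$. Apply Proposition 5 to the first, with $\delta=\varepsilon^2/100$. Along a subsequence, some listed screen has defect at most $\varepsilon/10$ with probability at least $1-\varepsilon/10$.

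Given the first sample and the list, the second sample is a $\rho$-sample of each screened market. A screen's value and defect are determined by three average outcomes after $k^3$ rounds: the original outcome, holding a place, and holding a place at a school with a floor. By Proposition 4 and a union bound over $e^{o(n)}$ screens, all of these can be estimated within $\varepsilon/10$ with probability tending to one.

Choose the screen with the smallest estimated defect and report its estimated value, clipped to $[0,1]$. On the two events above, its true defect is at most $\varepsilon/2$. By Lemma 3, the loss is then at most $\varepsilon/10$. The Bayes risk is thus at most $\varepsilon/5+o(1)$, a contradiction.

Hence $r_n(\varepsilon_n')\le\varepsilon_n'$ for some sequence $\varepsilon_n'\to0$. Apply the corresponding estimator to each arm, take the difference, and set $\varepsilon_n=2\varepsilon_n'+6/n$. ∎

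## B Additional Proofs

### B.1 Proof of Theorem 6

Apply Proposition 4 to each arm with $\rho=\kappa$, $T=T_n$ and $\varepsilon=1/T_n$, and clip the estimates to $[0,1]$. For small $c$ and large $n$, the proof of that proposition has $Q\le\sqrt{\log n}$ and $\Gamma\le\sqrt n$. Each estimate then requires $O(\log n)$ runs of the grouped algorithm. Its mean error for $V_T$ is at most $1/T_n+2e^{-\sqrt n}$.

Give students without a place the outcome $y_i(0)$. By (F3) there are at most $\ell_wn/T$ of them after $T$ rounds. The proof of Lemma 3, with an empty panel and full lists, gives $|V_T(B(w))-V(B(w))|\le\omega_{B(w)}(\ell_w/T)$. ∎

### B.2 Proof of Proposition 7

Fix an arm with average position $\ell$, and put $T=T_n$. Simulate the set $S$ of participants, apply the estimator of Theorem 6 to the sampled participants, and average over $S$. By Jensen's inequality, this estimates the expected $T$-round value with mean error at most $1/T+2e^{-\sqrt n}$. It remains to bound the expected share of *late* students, meaning those who do not hold their final assignment after $T$ rounds.

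Let $N(S)$ be the number of DA applications with participants $S$. By (F2), it is increasing in $S$ and at most $\ell n$. Mark each student independently with probability $b$, and let $S'$ be the set of unmarked participants.

Run $T$ rounds on $S$. Then continue, except that a marked student quits the first time she is without a place. By (F3), at most $\ell n/T$ students are waiting after round $T$. That number never increases, and each quit reduces it by one. Reveal each student's mark when she first waits. By Wald's identity, the expected number of students who ever wait is at most $\ell n/(bT)$.

A late student who never waits makes an application under DA on $S$ that she does not make in this process. The process is DA on $S$ with some marked students' lists shortened. By (F2), that application is not made under DA on $S'$ either. So the number of late students is at most

$$\frac{\ell n}{bT}+N(S)-\mathbb E[N(S')\mid S].$$

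Let $\bar N(s)$ be the mean of $N$ at turnout rate $s$, with $\bar N(s)=0$ for $s<0$. Averaged over turnout, the last two terms are at most

$$\frac1\beta\int_{1-\beta}^1\big[\bar N(s)-\bar N(s-b)\big]\,ds\le\frac{b\ell n}\beta .$$

Taking $b=\sqrt{\beta/T}$ bounds the expected late share by $2\ell/\sqrt{\beta T}$. ∎

### B.3 Proof of Proposition 8

One of the two arms contains at most $n/2$ students with probability at least $1/2$. We place the construction in that arm and let all students list no school in the other. All observed assignments are functions of the observed reports.

(i) Let $k=\lceil10\log n\rceil$. Form $\lfloor n/(2k+2)\rfloor$ disjoint blocks, assigning students to roles by a uniform permutation. Any remaining students list no school. A block has schools $a_l^0$ and $a_l^1$ for $l=1,\dots,k+1$, and bits $z_1,\dots,z_k$. In decreasing priority, its students are:

- one who lists only $a_1^0$;
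- for each layer $l=1,\dots,k$, two students indexed by $b\in\{0,1\}$, who list $a_l^b$ and then $a_{l+1}^{b\oplus z_l}$;
- one who lists only $a_{k+1}^0$.

The first student starts a rejection chain that ends at $a_{k+1}^{z_1\oplus\dots\oplus z_k}$. The last student is unassigned exactly when the parity is even. Everyone else in the block is assigned.

Consider two priors under which the bits are uniform, subject to all blocks having even parity or all having odd parity. Their match rates differ by order $1/\log n$.

Condition on an arm with at most $n/2$ students. For large $n$, given the earlier layers of its block, a layer is entirely unobserved with probability at least $1/5$. So every block has an unobserved layer with probability at least $1-n(4/5)^k\ge1-1/n$. On that event the data have the same law under both priors, even if the roles are disclosed. Under one of the priors, the mean error is therefore at least $1/4-o(1)$ times the difference in match rates.

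(ii) Order priorities by index. Student $i\ge2$ lists $a_{i-1}$ and then $a_i$. Student 1 lists either $a_1$ or no school. The share of students at their first-choice school is $1/n$ in the first case and at least $1-1/n$ in the second. Place this construction in an arm that omits student 1 with probability at least $1/2$. In one of the two cases, the mean error is at least $(1-2/n)/4$. ∎
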